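# Rejection without Attacks: A Short Proof for the Complexity of Conflict-Free Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fichte, Hecher, Mahmood, and Meier attach rejection conditions to the arguments of an argumentation framework. Their main theorem states that the existence of a conflict-free extension is NP-complete for simple conditions, $\Sigma_2^p$-complete for propositional and tight conditions, and $\Sigma_3^p$-complete for disjunctive conditions. We give a short, self-contained proof. Our frameworks have no attacks, only one argument carries a condition, and the reductions are checked by reasoning about models of clause sets. We prove the propositional, tight, and disjunctive cases exactly as stated. For the simple case we allow arbitrary formulas over the arguments, and DNF suffices. Some such correction is necessary unless $\mathrm P=\mathrm{NP}$: for simple conditions in CNF, which the original definition prescribes, we show that the problem is in $\mathrm P$.

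## 1 Introduction

In Dung's argumentation frameworks (AFs) [7], the attacks between arguments determine which sets of arguments are acceptable. Fichte, Hecher, Mahmood, and Meier [12] add a second test. Each argument carries a formula or a logic program, its *rejection condition (RC)*, and a set of arguments passes the test if it makes the conditions of its members jointly inconsistent. Their central result [12, Thm. 16] classifies the existence of a conflict-free set that passes.

The proof sketched there has four reductions. Each represents a variable by two mutually attacking arguments and distributes a quantified formula over the conditions of these arguments. One then has to account for sets that contain neither argument of a pair, and for the parts of the formula that such sets switch off.

This layer can be removed. A set of arguments already is a truth assignment, and without attacks every assignment is conflict-free. It remains to write down a single condition, and a clause set with at most one further rule will do. Table 1 compares the constructions.

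| | Proof in [12] | This paper |
|---|---|---|
| Reductions | four | three |
| Arguments | at least $2n$ | $n+1$ |
| Attacks | $2n$ | none |
| Conditions | spread over the arguments | on one argument |
| Tight case | separate encoding | the propositional instance itself |
| Disjunctive case | seven rule types, copies of all three quantifier blocks | four rule types, copies of one block |
| Default negation | two rules per universal variable, and one constraint | one constraint |

*Table 1: The hardness proofs, for a formula with $n$ variables in its outermost block.*

**Contributions.**

1. We give a complete and simpler proof of the classification (Theorem 5), with simple RCs not restricted to CNF. It relies only on the standard completeness results for quantified Boolean formulas.
2. We show that the problem is in $\mathrm P$ for simple RCs in CNF (Proposition 9). So the literal statement of that case in [12] would imply $\mathrm P=\mathrm{NP}$.
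3. We check that the new reductions serve the same purposes as the old ones: they extend to admissible, complete, and stable semantics, and they increase treewidth only linearly.

**Related Works.** The formalism and the classification are due to Fichte et al. [12], and we know of no other proof of it. The closest results on logic programs concern facts that make a program inconsistent. Alviano, Faber, and Woltran [1] show that super-coherence is $\Pi_3^p$-complete, and $\Pi_2^p$-complete for normal programs. Redl [14] obtains $\Sigma_3^p$- and $\Sigma_2^p$-completeness for the existence of inconsistency reasons.

Our encodings adapt classical ideas. Separating positive from negative clauses is the usual reduction to monotone satisfiability [13]; see [6] for a quantified version. The disjunctive case uses a clausal form of the minimal-model construction of Eiter and Gottlob [9], see also Cadoli [3]. It replaces their saturation encoding [10], on which [12] builds, and keeps only its final constraint. The upper bound for tight programs goes back to Fages [11] and to Ben-Eliyahu and Dechter [2]. We prove everything that we need from these works.

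## 2 Preliminaries

We identify a set of atoms with the assignment that makes exactly these atoms true. Sets of formulas are read conjunctively, and a CNF is a set of clauses. We write $\mathrm{var}(\cdot)$ for the set of occurring atoms, $v'$ for a fresh copy of an atom $v$, and $V'$ for $\{v'\mid v\in V\}$.

**Abstract Argumentation.** An *AF* $(A,R)$ consists of a finite non-empty set $A$ of arguments and a set $R\subseteq A\times A$ of attacks. A set $E\subseteq A$ is *conflict-free* if $R\cap(E\times E)=\emptyset$. It is *stable* if, in addition, it attacks every argument outside $E$.

**Answer Set Programs (ASP).** A *program* $P$ is a finite set of rules $H\leftarrow B^+,{\sim}B^-$, where $H$, $B^+$, and $B^-$ are finite sets of atoms. The head $H$ is read disjunctively, and an empty head is written $\bot$. We identify a rule with $B^-=\emptyset$ with the clause $\bigvee_{h\in H}h\vee\bigvee_{b\in B^+}\neg b$. Thus **every CNF is also a program**.

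The *reduct* of $P$ under a set $M$ of atoms is the CNF
$$P^M=\{\,H\leftarrow B^+\mid (H\leftarrow B^+,{\sim}B^-)\in P,\ B^-\cap M=\emptyset\,\}.$$
The set $M$ is an *answer set* of $P$ if it is a $\subseteq$-minimal model of $P^M$. The *dependency digraph* of $P$ has, for each rule, an edge from every atom of $H$ to every atom of $B^+$. The program is *tight* if this digraph is acyclic, and *normal* if all heads have at most one atom. A program is *consistent* if it has an answer set, and a set of formulas is *consistent* if it has a model.

**Observation 1.** *Let $K$ be a CNF and $s$ an atom.*

*(a) $K$ has an answer set iff it has a model.*

*(b) The answer sets of $K\cup\{\bot\leftarrow{\sim}s\}$ are those minimal models of $K$ that contain $s$.*

*Proof.* (a) We have $K^M=K$ for all $M$, and a satisfiable CNF has a minimal model. (b) If $s\in M$, the reduct is $K$. Otherwise it contains the empty clause. ∎

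**QBFs.** We reduce from the following problems.

**Proposition 2** ([4, 15, 16]). *For a given CNF $\psi$, deciding the truth of a closed formula*
$$\exists X.\,\psi,\qquad \exists X\,\forall Y.\,\neg\psi,\qquad \exists X\,\forall Y\,\exists Z.\,\psi$$
*is complete for $\Sigma_1^p=\mathrm{NP}$, $\Sigma_2^p$, and $\Sigma_3^p$, respectively, under polynomial-time many-one reductions.*

## 3 Frameworks with Rejection Conditions

**Definition 3** ([12]). A *rejection augmented AF (RCF)* is a triple $G=(A,R,C)$, where $(A,R)$ is an AF and $C$ assigns either a finite set of formulas to every argument, or a program to every argument. For $E\subseteq A$ let
$$C(E)=\bigcup_{a\in E}C(a),\qquad \hat E=\{a\mid a\in E\}\cup\{\neg a\mid a\in A\setminus E\}.$$
For an AF semantics $\sigma$, the set $E$ is a *$\sigma$-extension of $G$* if it is a $\sigma$-extension of $(A,R)$ and $C(E)\cup\hat E$ is inconsistent.

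Read as rules, the unit clauses of $\hat E$ are facts $a\leftarrow$ and constraints $\bot\leftarrow a$. The problem $\mathsf{cons}_\sigma$ asks whether $G$ has a $\sigma$-extension, and $\mathsf{cred}_\sigma$ asks whether it has one that contains a given argument. We write $\mathsf{conf}$ for conflict-free semantics. The RCs are called

- *simple* if they are sets of formulas and $\mathrm{var}(C(A))=A$;
- *propositional* if they are CNFs, possibly with atoms outside $A$;
- *tight* if $C(A)$ is a tight program;
- *disjunctive* if they are arbitrary programs.

The definition in [12] also requires simple RCs to be in CNF. That paper does use other formulas: its simulation of constrained AFs [5] takes the negation of an arbitrary formula over $A$ as a condition [12, Lemma 11]. We follow this wider reading and treat the CNF reading in Section 4.2.

All our hard instances have one shape. Given a set $X$, an element $t\in X$, and a set of formulas or a program $P$, let
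$$G(P)=(X,\emptyset,C),\qquad C(t)=P,\qquad C(x)=\emptyset\ \text{ for } x\ne t .$$

**Observation 4.** *A set $E\subseteq X$ is a conflict-free extension of $G(P)$ iff $t\in E$ and $P\cup\hat E$ is inconsistent.*

*Proof.* Every set is conflict-free. If $t\in E$, then $C(E)=P$. Otherwise $C(E)\cup\hat E=\hat E$, which has $E$ as a model and as an answer set. ∎

## 4 Why Is Rejection Hard?

**Theorem 5.** *Deciding $\mathsf{cons}_{\mathsf{conf}}$ is*

1. *NP-complete for simple RCs given by arbitrary formulas, and already for DNFs;*
2. *$\Sigma_2^p$-complete for propositional RCs and for tight RCs;*
3. *$\Sigma_3^p$-complete for disjunctive RCs.*

*Hardness holds even without attacks and with only one non-empty RC.*

*Proof.* **Membership.** Guess a conflict-free set $E$ and test whether $P=C(E)\cup\hat E$ is inconsistent. For simple RCs, this means evaluating formulas under $E$. For propositional RCs, it takes one NP query. For disjunctive RCs, it takes one $\Sigma_2^p$ query: is there a set $M$ that satisfies $P^M$ while no proper subset does?

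For tight RCs, $P$ is tight, and we claim that minimality can be tested by deleting single atoms. Then one NP query suffices. Let $N\subsetneq M$ both be models of $P^M$. By acyclicity, some $a\in M\setminus N$ has no edge into $M\setminus N$. Consider a rule $H\leftarrow B^+$ of $P^M$ with $B^+\subseteq M\setminus\{a\}$. If $a\notin H$, then $H$ meets $M\setminus\{a\}$, since it meets $M$. If $a\in H$, then $B^+\subseteq N$ by the choice of $a$, so $H$ meets $N\subseteq M\setminus\{a\}$. Hence $M\setminus\{a\}$ is a model of $P^M$, which proves the claim.

**Hardness.** Take a formula $Q$ from Proposition 2 in which all quantified variables occur in $\psi$, and add a fresh dummy variable $t$ to $X$. Call $E\subseteq X$ a *witness* if it makes the part of $Q$ after $\exists X$ true. Then $Q$ is true iff some witness contains $t$. By Observation 4, it suffices to construct in polynomial time a condition $P$ such that, whenever $t\in E\subseteq X$,
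$$P\cup\hat E\text{ is inconsistent}\iff E\text{ is a witness}.\tag{$*$}$$

*Simple.* Let $Q=\exists X.\,\psi$. Let $P$ consist of $\neg t\vee\neg\psi$, which by De Morgan's laws is a DNF with variable set $X$. It is false under $E$ iff $E\models\psi$, so $(*)$ holds.

*Propositional and tight.* Let $Q=\exists X\,\forall Y.\,\neg\psi$, so that $E$ is a witness iff $\psi\cup\hat E$ has no model. Obtain $\psi^-$ from $\psi$ by replacing each positive literal $v$ by $\neg v'$, and let
$$P=\psi^-\cup\{\,v\vee v'\mid v\in\mathrm{var}(\psi)\,\}.$$
Every model of $P$ satisfies $\psi$, because in it $\neg v'$ implies $v$. Every model of $\psi$ extends to a model of $P$ by giving $v'$ the value of $\neg v$. So $(*)$ holds for $P$ as a CNF. By Observation 1(a), it also holds for $P$ as a program. This program is tight, since each rule has an empty head or an empty body.

*Disjunctive.* Let $Q=\exists X\,\forall Y\,\exists Z.\,\psi$. With a fresh atom $s$, let $P=K\cup\{\bot\leftarrow{\sim}s\}$, where
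$$K=\{\,c\vee s\mid c\in\psi\,\}\ \cup\ \{\,y\vee y'\mid y\in Y\,\}\ \cup\ \{\,\neg s\vee z\mid z\in Z\,\}.$$
By Observation 1(b), $P\cup\hat E$ is inconsistent iff no minimal model of $K\cup\hat E$ contains $s$. For $J\subseteq Y$ put
$$B_J=E\cup J\cup(Y\setminus J)',\qquad M_J=B_J\cup Z\cup\{s\}.$$
Each $M_J$ is a model of $K\cup\hat E$, and each model $M$ with $s\in M$ includes $M_{M\cap Y}$. So $P\cup\hat E$ is inconsistent iff no $M_J$ is minimal.

A model $N\subsetneq M_J$ includes $B_J$, because of $\hat E$ and the clauses $y\vee y'$. It omits $s$, since $s$ would force all of $Z$ and give $N=M_J$. Thus $N=B_J\cup L$ for some $L\subseteq Z$. A set of this form is a model of $K\cup\hat E$ iff $E\cup J\cup L\models\psi$. Hence no $M_J$ is minimal iff for every $J\subseteq Y$ there is an $L\subseteq Z$ with $E\cup J\cup L\models\psi$. This is $(*)$. ∎

**Example 6.** For $\exists x\,\forall y\,\exists z.\,(x\vee\neg z)\wedge(y\vee z)$, the arguments are $x$ and $t$, and $C(t)$ consists of
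$$x\vee s\leftarrow z,\qquad y\vee z\vee s\leftarrow,\qquad y\vee y'\leftarrow,\qquad z\leftarrow s,\qquad \bot\leftarrow{\sim}s .$$
The set $\{t\}$ is not an extension, because $M_\emptyset=\{t,y',z,s\}$ is an answer set. The set $\{t,x\}$ is an extension, because both sets $M_J$ remain models of $K\cup\hat E$ when $s$ is deleted.

**Narrower Program Classes.** In [12], the word "disjunctive" is also used for RCs that are neither tight nor normal. To meet this convention, add the tautology $s\vee t\leftarrow s$ to $K$.

Hardness for tight RCs also holds if they must be normal. Replace each $v\vee v'$ by $v\leftarrow{\sim}v'$ and $v'\leftarrow{\sim}v$. Every answer set still satisfies $\psi\cup\hat E$. Conversely, let $M\subseteq X\cup Y$ satisfy $\psi\cup\hat E$. Then $M\cup(\mathrm{var}(\psi)\setminus M)'$ is an answer set, since its reduct consists of its own atoms as facts and of constraints that it satisfies.

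### 4.1 Other Semantics and Treewidth

**Corollary 7.** *Let $\sigma$ be conflict-free, admissible, complete, or stable semantics. Then $\mathsf{cons}_\sigma$ and $\mathsf{cred}_\sigma$ have the complexities in items 1–3 of Theorem 5, again with simple RCs not restricted to CNF.*

*Proof.* We use three standard properties of these semantics in AFs [7, 8]: extensions can be recognized in polynomial time, every extension is conflict-free, and every stable set is an extension. The first gives membership as before.

For hardness, add to $G(P)$ a fresh argument $x^\circ$ for each $x\in X$, and let $x$ and $x^\circ$ attack each other. Give $x^\circ$ the empty RC, or the RC $x^\circ\vee\neg x^\circ$ in the simple case. The new atoms do not occur in $P$ and do not affect consistency. So a $\sigma$-extension $S$ of the new AF is one of the new RCF iff $S\cap X$ is a witness that contains $t$. Moreover, every $E\subseteq X$ equals $S\cap X$ for the stable set $S=E\cup\{x^\circ\mid x\in X\setminus E\}$. Thus $Q$ is true iff the new RCF has a $\sigma$-extension, and every such extension contains $t$. ∎

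Fichte et al. also use that their reductions increase treewidth only linearly, and ours do the same. In the *primal graph* of a formula or program, two atoms are adjacent if they share a clause, term, or rule. The primal graph of an RCF consists of those of its RCs, the attacks, and edges from each argument to the atoms of its RC.

**Observation 8.** *If the primal graph of $\psi$ has treewidth $k$, then the primal graph of each RCF in the proof of Theorem 5 has treewidth at most $2k+3$.*

*Proof.* Take a tree decomposition of width $k$ for $\psi$. Add to every bag the copies of its variables and the atoms $s$ and $t$. Each clause of $\psi$ lies in an old bag, so all edges of the RCF are covered. The bags containing a given atom remain connected, and each bag has at most $2(k+1)+2$ elements. ∎

### 4.2 Simple Conditions in CNF

Under the literal definition in [12], item 1 of Theorem 5 fails unless $\mathrm P=\mathrm{NP}$. The reason is that one false clause already falsifies a CNF.

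**Proposition 9.** *For simple RCs in CNF, $\mathsf{cons}_{\mathsf{conf}}$ is in $\mathrm P$.*

*Proof.* Let $E$ be a conflict-free extension. Since $\hat E$ fixes all variables, there are $a\in E$ and a clause $c\in C(a)$ that is false under $E$. Then
$$E_{a,c}=\{a\}\cup\{\,b\mid\neg b\in c\,\}$$
is a subset of $E$. It is therefore conflict-free and makes all positive literals of $c$ false. By construction, it also contains $a$ and makes all negative literals of $c$ false. So $E_{a,c}$ is itself an extension. It thus suffices to test one set for each pair $(a,c)$ with $c\in C(a)$. ∎

The reduction printed in [12] for this case gives the argument $x$ the condition $v_c\to\neg c$ for each clause $c$ that mentions $x$, where $v_c$ is a new argument. For the unsatisfiable formula $x\wedge\neg x$ and its clause $c=x$, it produces the extension $\{x,v_c\}$. So it is not a reduction from satisfiability.

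## 5 Conclusion and Future Work

The hardness of finding conflict-free extensions under rejection does not depend on attacks. Choosing the set of arguments gives an existential quantifier, the inconsistency test over auxiliary atoms gives a universal one, and minimality of answer sets gives a third. This proves the propositional, tight, and disjunctive cases of [12, Thm. 16] as stated. The simple case is NP-complete for arbitrary formulas and in $\mathrm P$ for CNFs.

We have not treated the separate results of [12] on semi-stable and stage semantics, nor its algorithms for bounded treewidth. It would be useful to revisit them with the distinction between CNF and DNF conditions in mind.

## References

[1] M. Alviano, W. Faber, S. Woltran. Complexity of super-coherence problems in ASP. *Theory and Practice of Logic Programming* 14(3), 2014. arXiv:1212.5895.

[2] R. Ben-Eliyahu, R. Dechter. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12, 1994.

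[3] M. Cadoli. The complexity of model checking for circumscriptive formulae. *Information Processing Letters* 44(3):113–118, 1992.

[4] S. A. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.

[5] S. Coste-Marquis, C. Devred, P. Marquis. Constrained argumentation frameworks. *KR*, 2006.

[6] J. Döcker. Monotone 3-Sat-(2,2) is NP-complete. arXiv:1912.08032, 2019.

[7] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2), 1995.

[8] W. Dvořák, P. E. Dunne. Computational problems in formal argumentation and their complexity. *IfCoLog Journal of Logics and their Applications* 4(8), 2017.

[9] T. Eiter, G. Gottlob. Propositional circumscription and extended closed-world reasoning are $\Pi_2^P$-complete. *Theoretical Computer Science* 114(2):231–245, 1993.

[10] T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15:289–323, 1995.

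[11] F. Fages. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1, 1994.

[12] J. K. Fichte, M. Hecher, Y. Mahmood, A. Meier. Rejection in abstract argumentation: harder than acceptance? *ECAI*, 2024. Numbering follows arXiv:2408.10683.

[13] E. M. Gold. Complexity of automaton identification from given data. *Information and Control* 37(3), 1978.

[14] C. Redl. Inconsistency in answer set programs and extensions. Technical report, arXiv:1806.00119, 2018.

[15] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.

[16] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.
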